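# A Universality Theorem for Random Small-Gain Networks of Convergent Systems and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservoir computing rests on the premise that a random interconnection of almost any nonlinear systems can model any other system through a trained linear readout. This paper proves a mean-square form of this premise and determines its exceptions. The building block is any discrete-time convergent system that is Lipschitz with exponentially fading memory and whose small-signal impulse response, at one operating point, has lags with greatest common divisor one. Copies of it are coupled by static Gaussian weights obeying a small-gain condition and are driven by a bounded i.i.d. scalar input. No delay lines, clocks, noise sources or nonlinear readouts are supplied. Unless the block is odd about every constant input, large networks approximate every square-integrable target with probability tending to one, after a latency that depends on the target and the accuracy. No latency is needed if four further defects are absent, two of which are nonlinear analogues of non-minimum-phase zeros. For inputs uniform on $[-1,1]$, these conditions are also necessary. Applications are given to echo state networks and to interconnected quantum reservoir computers.

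**Index Terms:** Convergent dynamics; Reservoir computing; Small-gain; Universal approximation; System identification.

## I. Introduction

A convergent system forgets its initial condition and therefore induces an input-output (I/O) map [2]. Reservoir computing (RC) uses such maps as fixed features and fits only a linear readout [3]. Its appeal for hardware is that the reservoir is supposed to need no design. One takes whichever nonlinear devices are at hand and couples them at random [4].

Chen and Nurdin [1] proved a small-gain theorem under which an interconnection of convergent systems is again convergent. They drew classical and quantum interconnections at random subject to this condition, drove them with i.i.d. uniform inputs, and observed small mean-square identification errors. Their theorem guarantees that the model is well defined. It leaves open whether such a model can approximate the unknown system, and for which choices of subsystem.

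Existing universality theorems answer this question in restricted settings. Those that allow general dynamics obtain their nonlinearity from a polynomial readout or an assumed algebra structure [5]–[7]. Those with linear readouts treat particular families and select the internal weights for the target. Examples are echo state networks (ESNs) [8], [9], networks of dynamic synapses [10], recurrent quantum circuits [11] and continuous-time recurrent networks [12]. The bounds for random ESNs in [13] use a specially structured reservoir. Necessary and sufficient conditions on the building block are known when it has no memory, both for scalar activations [14] and for multivariate physical nonlinearities [15]. A dynamical block is harder to treat, because its memory and its nonlinearity cannot be accessed separately.

This paper gives such conditions for dynamical blocks, in mean square and under two standing assumptions, (A1) and (A2) below. The network is time-invariant, its couplings are static, random and arbitrarily weak, and only the linear readout is trained. If the readout may lag behind the target, the only obstruction is an odd symmetry. If it may not, there are exactly four more (Theorem 4). Sufficiency holds for every bounded nondegenerate i.i.d. input, and necessity is proved for uniform inputs.

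An intermediate result (Theorem 6) shows that large random networks have the same approximation power as designed ones. Its proof is a form of the cavity method [16]; related Gaussian limits for recurrent neural networks appear in [17]. We then show that designed networks can produce, from the input alone, the noise sources, delays, multipliers and clocks that they were not given. The tools include smoothing by dither [18], Wiener chaos, Wiener's $L^2$ Tauberian theorem and a rank-one argument of the kind used for Burnside's theorem [19]. Finally, we apply the results to ESNs and to the quantum reservoir computers (QRCs) of [1].

**Notation.** Sequences are indexed by $\mathbb Z$, and $(Sv)(k)=v(k-1)$. Vectors are identified with constant sequences. $\mathbb T$ is the unit circle. $\ell^1_\rho$ is the space of pasts with finite norm $\|v\|_\rho=\sum_{j\ge0}\rho^j\|v(-j)\|$. A stationary process is identified with its value at time $0$, so that $S$ is unitary on $L^2$. Norms of random variables are $L^2$ norms. White noise means an i.i.d. standard Gaussian sequence. The constant $C$ may change from line to line.

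## II. Networks and universality concepts

For $k\in\mathbb Z$, consider
$$x(k+1)=f(x(k),v(k)),\qquad y(k)=h(x(k),v(k)),\tag{1}$$
with $v(k)\in\mathbb R^m$ and $y(k)\in\mathbb R^p$. Let (1) be uniformly output convergent in the sense of [1]. Its reference outputs then define a causal time-invariant map $F$ on bounded sequences. Put $\phi(v)=F(v)(0)$. We use two assumptions.

**(A1)** For some $C_0>0$ and $\rho\in(0,1)$, and all $v,\bar v$, we have $\|\phi(v)-\phi(\bar v)\|\le C_0\|v-\bar v\|_\rho$.

**(A2)** At some constant input $c_*$ there are matrices $G_j$ such that
$$\lim_{t\to0}\frac{\phi(c_*+tv)-\phi(c_*)}{t}=\sum_{j\ge0}G_jv(-j)$$
for all bounded $v$, and $\gcd\{j\ge1:G_j\ne0\}=1$.

Assumption (A1) holds when the incremental state and output bounds of [1] hold with linear gains and an exponential transient. One sees this by changing the input one sample at a time. The gcd condition holds, for instance, if $G_1\ne0$.

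By (A1), $\phi$ extends to $\ell^1_\rho$. Moreover, $F$ has Lipschitz constant $\gamma=C_0/(1-\rho)$, both on bounded sequences and on stationary processes in $L^2$.

A network of $N$ copies of $F$ with scalar input $u$ is
$$y_i=F(v_i)\quad(1\le i\le N),\qquad v=Wy+Bu+c,\tag{2}$$
where $W\in\mathbb R^{Nm\times Np}$ and $B,c\in\mathbb R^{Nm}$ are constant. The small-gain condition for this loop is $\gamma\|W\|<1$. Under it, (2) has a unique bounded solution for each bounded input, by the Banach fixed-point theorem.

Throughout, $u$ is i.i.d., bounded and not constant. Let $L^2(u)$ be the space of square-integrable functions of $u$, and let $L^2_-$ be the subspace depending only on $(u(k))_{k\le0}$. A *target* is an element of $L^2_-$, that is, the stationary output of any causal time-invariant system with finite output power.

**Definition 1.** Fix $\sigma>0$ with $\sigma\gamma(\sqrt m+\sqrt p)<1$. The *random reservoir* is (2) with independent parameters, the entries of $W$ being $\mathcal N(0,\sigma^2/N)$ and those of $B,c$ being $\mathcal N(0,1)$. Its error on a target $g$ is
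$$e_N(g)=\min_{a,b,d}\ \|g-a^\top y-bu-d\|,$$
where the norm averages over $u$ only.

The small-gain condition holds with probability tending to one [20]. When it fails we set $e_N=\infty$.

**Definition 2.** The random reservoir is *universal with latency* if, for every target $g$ and $\epsilon>0$, there is $D\ge0$ such that $\mathbb P(e_N(S^Dg)<\epsilon)\to1$ as $N\to\infty$. It is *universal* if $D=0$ can always be taken.

**Definition 3.** Write $\Delta=F(v+\delta)-F(v)$. In each item, $v$ and $\delta$ range over bounded sequences.

1. $F$ is *odd* if $F(c+v)+F(c-v)=2F(c)$ for every $v$ and every constant $c$.
2. $F$ is *instantaneously affine* if $\phi(v)$ is affine in $v(0)$ for every fixed choice of the earlier samples.
3. $F$ is *rigid at lag one* if there is $\alpha\in\mathbb R$ such that $\Delta(1)=\alpha\Delta(0)$ whenever $\delta$ vanishes at negative times and $\delta(1)=\alpha\delta(0)$.
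4. A number $\lambda\in\mathbb C$ with $|\lambda|\ge1$ is an *input zero* if there is $Q\in\mathbb C^{p\times m}$ such that $\Delta(k)=\operatorname{Re}(\lambda^kQb)$ for all $k\le0$ whenever $b\in\mathbb C^m$ and $\delta(k)=\operatorname{Re}(\lambda^kb)$ for all $k\le0$.
5. Such a $\lambda$ is an *output zero* if there is $Q\in\mathbb C^{p\times m}$ such that $\sum_{k\ge0}\lambda^{-k}\Delta(k)=Q\sum_{k\ge0}\lambda^{-k}\delta(k)$ whenever $\delta$ is summable and vanishes at negative times.

Affine systems are odd. The zeros are zeros of the nonlinear part of $F$, since they describe modes on which $F$ acts linearly. Table I gives examples, all of which satisfy (A1) and (A2).

**Table I. The five defects.**

| Defect | Example of $F(v)(k)$ |
|---|---|
| Odd | $\tanh(v(k)-v(k-1))$ |
| Instantaneously affine | $\tanh v(k-1)$ |
| Rigid at lag one | $\tanh v(k)+v(k-2)+v(k-3)$ |
| Input zero at $2$ | $\tanh(v(k)-2v(k-1))$ |
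| Output zero at $2$ | $\tanh v(k)-2\tanh v(k-1)$ |

## III. A universality theorem

Our main result is the following.

**Theorem 4.** Assume (A1) and (A2), and let $u$ be i.i.d., bounded and not constant.

(a) If $F$ is not odd, the random reservoir is universal with latency.

(b) If $F$ is not odd, not instantaneously affine and not rigid at lag one, and has no input or output zero with $|\lambda|>1$, the random reservoir is universal.

If $u(k)$ is uniform on $[-1,1]$, the converses of both (a) and (b) hold.

**Remark 5.** The theorem gives no bound on $N$, $D$ or the readout weights. A block without direct feedthrough is instantaneously affine, so only part (a) applies to it.

The proof passes through designed networks. An *acyclic network* with inputs $\xi$ is a finite expression built from components of $\xi$, constants, linear combinations and $F$. For a jointly stationary square-integrable family $\xi$, let $\mathcal L(\xi)$ be the $L^2$ closure of the scalar outputs of these networks. It is the smallest closed subspace that contains $1$ and $\xi$ and is closed under $F$. Put $\mathcal M=\mathcal L(u)\subset L^2_-$. Delays are not among the permitted operations.

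We state three intermediate theorems. Theorem 6 is proved in Appendix A, Theorem 7 in Appendices B and C, and Theorem 8 in Appendix D.

**Theorem 6.** Under (A1), $e_N(g)\to\operatorname{dist}(g,\mathcal M)$ in probability for every target $g$.

**Theorem 7.** Under the hypotheses of Theorem 4(a), $\operatorname{dist}(S^Dg,\mathcal M)\to0$ as $D\to\infty$ for every $g\in L^2(u)$.

**Theorem 8.** Under the hypotheses of Theorem 4(b), $\mathcal M=L^2_-$.

**Proof of Theorem 4.** Parts (a) and (b) follow from Theorems 6–8. For the converses, let $u$ be uniform and put $\pi=u(0)^2-1/3$.

If $F$ is odd, the output of every acyclic network is a constant plus an odd function of $u$. Hence $S^D\pi\perp\mathcal M$ for every $D$. By Theorem 6, the reservoir is not universal with latency.

Each of the other defects, with $\alpha$ or $\lambda$ fixed, holds for constant maps and for the identity. It is also preserved by linear combinations and by composition with $F$. Thus all acyclic networks inherit it from $F$. By Theorem 6, it suffices to find a nonzero bounded linear functional on $L^2_-$ that vanishes on their outputs $g$.

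If $F$ is instantaneously affine, take $\mathbb E[g(0)\pi]$. If $\lambda$ is an output zero with $|\lambda|>1$, then $\sum_{k\ge0}\lambda^{-k}g(k)$ is affine in $u(0)$, so take $\sum_{k\ge0}\lambda^{-k}\mathbb E[g(k)\pi]$. Neither functional vanishes at $g=u^2$.

For the remaining cases, let $\delta$ be summable with $|\delta(k)|\le1/2$. Let $U$ be the event that $|u(k)|+|\delta(k)|\le1$ for all $k$. It has positive probability, and translation by $\pm\delta$ is measure preserving on $U$. For an input zero with $|\lambda|>1$, set $\delta(k)=\frac12\operatorname{Re}\lambda^k$ for $k\le0$ and $\delta(k)=0$ otherwise, and take
$$\mathbb E\big[1_U\,\big(g(u+\delta)+g(u-\delta)-2g(u)\big)(0)\big].$$
This does not vanish at $g=u^2$. For rigidity, let $\delta$ be supported on $\{0,1\}$, with $\delta(1)=\alpha\delta(0)$ and $\delta(0)\ne0$ small. With $\Delta=g(u+\delta)-g(u)$, take $\mathbb E[1_U(\Delta(1)-\alpha\Delta(0))]$. This does not vanish at $g=Su$. ∎

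The hypotheses can often be checked from steady-state and pulse responses.

**Corollary 9.** Assume (A1) and (A2).

(i) If the steady-state characteristic $c\mapsto\phi(c)$ is not affine, the random reservoir is universal with latency.

(ii) Suppose in addition that $\phi$ is bounded, and that for some $d\in\mathbb R^m$ there are functions $\pi_j$ such that
$$\lim_{R\to\infty}F(v+R\,d\,1_{\{k\ne0\}})(j)=\pi_j(v(0))$$
for all bounded $v$ and all $j\in\mathbb Z$. Suppose that $\pi_0$ is nonconstant, that $\sum_{j\ge0}\lambda^{-j}\pi_j$ is nonconstant for each $|\lambda|>1$, and that $F(v)(1)$ depends on $v(0)$. Then the random reservoir is universal.

**Proof.** The characteristic of an odd system is continuous and midpoint affine, hence affine. This proves (i).

In (ii), $\pi_0$ is bounded and nonconstant, so $F$ is not instantaneously affine. At a zero with $|\lambda|>1$, boundedness forces $Q=0$. An input zero would then make $\pi_0$ constant, and an output zero would make $\sum_j\lambda^{-j}\pi_j$ constant.

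To test rigidity, add $Rd$ at all times except $1$ and let $R\to\infty$. Then $\Delta(0)\to0$ by causality, while $\Delta(1)\to\pi_0(v(1)+\alpha\delta(0))-\pi_0(v(1))$. Rigidity therefore requires $\alpha=0$, which the last hypothesis excludes. ∎

The next example shows that the gcd in (A2) cannot be replaced by the gcd of all lags on which $F$ depends.

**Example 10.** Let $w=v-S^3v$ and
$$F(v)(k)=v(k-3)+\tanh w(k-1)\,\tanh w(k-2).$$
This system satisfies (A1), is not odd and depends on lag one. All its linearizations at constants equal $S^3$.

Let $s$ be any shift of the periodic sign pattern $(+,-,-)$. Then $s(k)=s(k-1)s(k-2)$, a relation of the type used by Ledrappier [21]. By induction, every acyclic network has output $c+g(u)$ with $g(su)=s\,g(u)$. Taking $s(0)=-1$ and uniform $u$ gives $S^D(u^2-1/3)\perp\mathcal M$ for every $D$. The random reservoir is therefore not universal with latency.

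## IV. Applications

### A. Echo state networks

**Example 11.** Consider a single neuron,
$$x(k+1)=\chi(ax(k)+v(k)),\qquad y(k)=x(k),$$
where $\chi$ is $L$-Lipschitz and not affine, and $|a|L<1$. Then (A1) holds.

The steady states are $x=\chi(s)$ at the inputs $c=s-a\chi(s)$, and $s\mapsto c$ is a bijection. If $x$ were affine in $c$, then $s=c+ax$ would be too, and $\chi$ would be affine. Assumption (A2) holds at any $s$ where $\chi'(s)$ exists and is nonzero, with $G_1=\chi'(s)$. By Corollary 9(i), the random reservoir is universal with latency. The case $a=0$ is the usual ESN with Gaussian weights.

Now let $\chi=\tanh$ and $a\ne0$, and read the updated state, $y(k)=x(k+1)$. Assumption (A2) holds at $c_*=0$ with $G_1=a$. With $d=-1$ we get $\pi_0(t)=\tanh(t-a)$ and $\pi_j=-1$ for $j\ne0$. By Corollary 9(ii), the random reservoir is universal.

### B. Quantum reservoir computers

**Example 12.** Consider $n$ qubits with density operator $\varrho$ evolving by
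$$\varrho(k+1)=\sum_{i=1}^2\epsilon_i\big[(1-\ell(v^i(k)))\mathcal Z+\ell(v^i(k))\mathcal T_i\big]\varrho(k)+\epsilon_0\varrho_0 .$$
Here the $\epsilon_i$ are positive and sum to one, $\ell$ is the logistic function, $\mathcal Z$ is conjugation by $Z^{\otimes n}$, $\varrho_0=|0\cdots0\rangle\langle0\cdots0|$, and $\mathcal T_1,\mathcal T_2$ are arbitrary quantum channels. The output is the ensemble expectation of $O=\sum_jZ_j$. Up to the sign of one input, the QRC subsystem used in [1] is the case where the $\mathcal T_i$ are products of $X$-rotations. The trace-norm estimate in [1] gives (A1) with $\rho=1-\epsilon_0$.

Assume only that $\mathcal T_1\varrho_0\ne\varrho_0$, and put $\beta_i=\operatorname{Tr}(O\,\mathcal T_i\varrho_0)-n$. Since $\varrho_0$ is the only state with expectation $n$, we have $\beta_1<0$. Reading the updated state and taking $d=(-1,-1)$ gives
$$\pi_j(t)=n+\rho^j\sum_{i=1}^2\epsilon_i\beta_i\ell(t^i),\qquad j\ge0.$$

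At the constant input $Rd$, the first entry of $G_j/\ell'(-R)$ tends to $\epsilon_1\beta_1\rho^j\ne0$ as $R\to\infty$. Hence (A2) holds whether the output is read before or after the update. The steady-state output is bounded, is smaller than $n$, and tends to $n$ as $R\to\infty$. It is therefore not affine.

By Corollary 9, random small-gain networks of these subsystems are universal with latency. They are universal if the updated state is read. One qubit per subsystem suffices.

## V. Conclusion

Under (A1) and (A2), we have determined which convergent systems form universal random reservoirs for mean-square identification with uniform i.i.d. inputs. Odd symmetry is the only defect that latency cannot remove. Size estimates, correlated inputs, and the classification of systems that violate (A2) are not treated here. Example 10 shows that such a classification must account for further symmetries.

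## Appendix A

**Proof of Theorem 6.** Fix $\mu$ with $\sigma\gamma(\sqrt m+\sqrt p)<\mu<1$. Let $\mathcal E$ be the event that $\gamma\|W\|\le\mu$ and $\|B\|,\|c\|\le2\sqrt{mN}$. Then $\mathbb P(\mathcal E)\to1$. In this appendix, $C$ is independent of $N$ and $\epsilon$.

On $\mathcal E$, the vector $y$ is the fixed point of a $\mu$-contraction of $(L^2_-)^{Np}$ that preserves $\mathcal M^{Np}$. Hence $e_N(g)\ge\operatorname{dist}(g,\mathcal M)$. The contraction also gives the following on $\mathcal E$.

1. $\|y\|\le C\sqrt N$, and $y$ is a $C$-Lipschitz function of the standard Gaussian vector $(\sqrt NW/\sigma,B,c)$.
2. For each $\epsilon>0$ there is a finite-rank orthogonal projection $\Pi$ on $L^2_-$, independent of the reservoir and of $N$, which fixes $1$ and $u$ and satisfies $\|y-\Pi y\|\le\epsilon\sqrt N$.

To obtain the second statement, note that for $\rho_1<1$ close to one the loop is also a contraction in the norm $\sup_{j\ge0}\rho_1^j\|v(-j)\|$. Thus $y(0)/\sqrt N$ is a $C$-Lipschitz function of the input past in that norm. The bounded pasts form a compact set. Partition it into finitely many small cells, and let the range of $\Pi$ be spanned by their indicators and $u$.

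Call $v\in(L^2_-)^m$ *frequent* if, for each $\epsilon>0$, there is $\delta>0$ such that with probability tending to one at least $\delta N$ nodes satisfy $\|y_i-F(v)\|\le\epsilon$. We claim that if $v^1,\dots,v^L$ are frequent, where $L\ge0$, then so is
$$v=b_0u+c_0+\sum_{l=1}^LA_lF(v^l).$$
By induction, every node of every acyclic network then has a close copy in the reservoir. Reading out these copies proves the theorem.

To prove the claim, hold the first node at $\tilde y_1=F(v)$ and solve the other equations of (2) for $\tilde y_2,\dots,\tilde y_N$. This is possible whenever the other block rows of $(W,B,c)$ satisfy the bounds defining $\mathcal E$, and then $\|\tilde y\|\le C\sqrt N$. The vector $\tilde y$ does not involve the first block row $(W_1,B_1,c_1)$. Given the other rows,
$$V=W_1\tilde y+B_1u+c_1$$
is therefore a centered Gaussian element of $(L^2_-)^m$ with bounded second moment. Since $\tilde y$ violates only the first equation of (2), on $\mathcal E$ we have
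$$\|y-\tilde y\|\le\frac{\gamma}{1-\mu}\|V-v\|.\tag{3}$$
In particular, $\|y-\tilde y\|$ is bounded in probability. So for some $\delta>0$, with probability tending to one, $\|\tilde y-\Pi\tilde y\|\le2\epsilon\sqrt N$ and each set
$$I_l=\{i:\|\tilde y_i-F(v^l)\|\le\epsilon\}$$
has at least $\delta N$ elements. Condition on other rows with these properties.

By Markov's inequality, $\|V\|\le C$ and $\|V-\Pi V\|\le C\epsilon$ with probability at least $1/2$. This set is covered by $n(\epsilon)$ balls of radius $C\epsilon$. For an independent copy $V'$, the vector $(V-V')/\sqrt2$ has the law of $V$. Hence
$$\mathbb P(\|V\|\le C\epsilon)\ge(2n(\epsilon))^{-2}.$$

Now add $b_0$ to $B_1$, add $c_0$ to $c_1$, and add $A_l/|I_l|$ to each block $W_{1i}$ with $i\in I_l$. This translates $V$ by a vector within $C\epsilon$ of $v$. It translates the underlying standard Gaussian vector by a length of at most $R=C(1+\delta^{-1/2})$. Such a translation multiplies the Gaussian measure of a symmetric set by at least $e^{-R^2/2}$. Together with (3), this gives
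$$\liminf_{N\to\infty}\mathbb P\big(\mathcal E,\ \|y_1-F(v)\|\le C\epsilon\big)>0.$$

Let $\Lambda$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[0,C\epsilon]$ and to $0$ beyond $2C\epsilon$. By symmetry of the nodes, $X=N^{-1}\sum_i\Lambda(\|y_i-F(v)\|)$ satisfies $\liminf\mathbb E[X1_{\mathcal E}]>0$. By statement 1, $X$ is $O(N^{-1/2})$-Lipschitz on $\mathcal E$. Extend it to all parameters with the same Lipschitz constant and range. Gaussian concentration [20] shows that $X$ exceeds a positive constant with probability tending to one. Thus $v$ is frequent. ∎

## Appendix B

This appendix shows that networks can produce their own noise. Assume the hypotheses of Theorem 7.

Choose vectors $a,b$ such that the numbers $H_j=a^\top G_jb$ still satisfy the gcd condition. The function $H(z)=\sum_jH_jz^j$ is nonconstant and holomorphic for $|z|<1/\rho$. By (A2) and dominated convergence, every $\mathcal L(\xi)$ is invariant under $H(S)$.

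We will also use the smoothed system $F_s(v)=\mathbb E F(v+s\xi)$, where $s>0$ and $\xi$ is $m$-dimensional white noise. It satisfies (A1) and is uniformly within $Cs$ of $F$. The partial derivatives of $\phi_s$ with respect to samples at lags $j_1,\dots,j_r$ are continuous on $\ell^1_\rho$, and
$$\|\partial_{j_1}\cdots\partial_{j_r}\phi_s\|\le C_{r,s}\,\rho^{\max_i j_i}.\tag{4}$$
For (4), apply (A1) to a derivative of largest lag and let the others fall on the Gaussian density. We use standard facts on Wiener chaos from [22].

**Lemma 13.** Let $\xi$ be a centered Gaussian element of $\ell^1_\rho$ with full support. For some constant $c$ and some component $\psi$ of $\phi$, the variable $\psi(c+\xi)$ has a nonzero chaos of even order $r\ge2$.

**Proof.** Otherwise $\phi(c+\xi)+\phi(c-\xi)$ is almost surely constant for every $c$. By continuity and full support, $F$ is odd. ∎

Say that stationary processes *converge in law* if their finite-dimensional distributions and their second moments converge. Call a stationary vector process $\xi$ *available* if there are $g_n$ with components in $\mathcal M$ such that $(u,g_n)$ converges in law to $(u,\xi)$, with $\xi$ independent of $u$. Complex processes count as pairs of real ones. A countable family is available if its finite subfamilies are. Limits in law of available processes are available.

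**Lemma 14.**

(i) Independent available processes are jointly available.

(ii) If $\xi$ is available, so is every finite family in $\mathcal L(\xi)$, and $\mathbb E[\,\cdot\mid u]$ maps $\mathcal L(u,\xi)$ into $\mathcal M$.

(iii) For independent stationary families $\xi,\xi'$, the map $\mathbb E[\,\cdot\mid\xi]$ sends $\mathcal L(\xi,\xi')$ into $\mathcal L(\xi,\xi'_1,\xi'_2,\dots)$, where the $\xi'_i$ are independent copies of $\xi'$.

**Proof.** (i) Let $g_n$ and $g'_l$ approximate $\xi$ and $\xi'$. Each $g_n$ is an $L^2$ limit of continuous functions of finitely many samples of $u$. Hence $(u,g_n,g'_l)\to(u,g_n,\xi')$ in law as $l\to\infty$. Let $n\to\infty$ and take a diagonal sequence.

(ii) An acyclic network $\Phi$ satisfies (A1) with other constants, so it preserves convergence in law. This gives the first statement. Also, $\Phi(u,g_n)\in\mathcal M$ is bounded in $L^2$. Testing against continuous functions of finitely many samples shows that it converges weakly to $\mathbb E[\Phi(u,\xi)\mid u]$. The subspace $\mathcal M$ is weakly closed.

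(iii) The averages $n^{-1}\sum_{i\le n}\Phi(\xi,\xi_i')$ converge in $L^2$ to $\mathbb E[\Phi(\xi,\xi')\mid\xi]$. ∎

A *tone* of frequency $\omega\in\mathbb T$ is a process $\zeta(k)=Z\omega^{-k}$, where $Z$ is a standard complex Gaussian. Thus $S\zeta=\omega\zeta$. We normalize spectral measures so that this tone has spectral measure $\delta_\omega$.

**Lemma 15.** Every tone is available. White noise, together with all its shifts, is available.

**Proof.** Let $\mathcal V$ be the set of spectral measures of available circular complex Gaussian processes. It contains the spectral measure of every centered available complex process $\zeta$. To see this, apply the central limit theorem to $(2n)^{-1/2}\sum_{l\le n}(\zeta_l+i\zeta_l')$, formed from independent copies. In particular, $\nu\in\mathcal V$ implies $|P(H)|^2\nu\in\mathcal V$ for every complex polynomial $P$.

Let $\Omega$ be the set of atoms of finitely supported members of $\mathcal V$. Write $[\omega]$ for the finite set $\{\omega'\in\mathbb T:H(\omega')=H(\omega)\}$. By Lagrange interpolation, the restriction of a finitely supported member of $\mathcal V$ to any $[\omega]$ is again in $\mathcal V$.

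*Step 1: $\Omega$ is dense in some arc.* Suppose $|P(H)|$ is nonconstant on $\mathbb T$, so that it has finitely many maximizers. Let $b_n$ be $P(H)^n$ normalized in $L^2(\mathbb T)$, and let $\tilde u$ be $u$ standardized. Then $b_n(S)\tilde u\in\mathcal M+i\mathcal M$.

The spectral densities $|b_n|^2$ concentrate at the maximizers. Hence $b_n\to0$ in $L^1(\mathbb T)$, and its coefficients tend to zero uniformly. Along a subsequence, Lindeberg's theorem gives a Gaussian limit in law that is independent of $u$. Its spectral measure is a probability measure on the maximizers. Thus $|P(H)|$ attains its maximum at a point of $\Omega$. Taking $P(x)=x-H(1)$ shows that $\Omega$ is nonempty.

Suppose $\Omega$ were nowhere dense. Since $\operatorname{Re}H$ is piecewise strictly monotone on $\mathbb T$, the compact set $A=\operatorname{Re}H(\overline\Omega)$ would be nowhere dense. For large $R$, the set $A+i[-R,R]$ contains $H(\Omega)$, misses a point of $H(\mathbb T)$ and has connected complement. Runge's theorem gives a polynomial whose modulus is larger at that point than anywhere on this set. This contradicts the previous paragraph.

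*Step 2: mixing frequencies.* Suppose $\Omega$ is dense in an open arc $I$, and choose a countable $\Omega_0\subset\Omega\cap I$ that is dense in $I$. For each $\omega\in\Omega_0$ choose $\nu_\omega\in\mathcal V$ carried by $[\omega]$, with an atom at $\omega$. Form
$$\xi=\sum_n e_n(\zeta_n+\bar\zeta_n),\qquad \zeta_n(k)=\sum_{\omega'}a_{n,\omega'}Z_{n,\omega'}\,\omega'^{-k}.$$
Here the $e_n$ are coordinate vectors in $\mathbb R^m$, and the $Z_{n,\omega'}$ are independent standard complex Gaussians. Each $\zeta_n$ has a positive multiple of some $\nu_\omega$ as its spectral measure. Arrange that every pair $(\omega,e)$ occurs infinitely often, with multiples so small that $\xi$ is almost surely bounded. Let $\Omega_1$ be the set of frequencies present in $\xi$, including the conjugate ones.

The past of $\xi$ has full support in $\ell^1_\rho$. Indeed, a bounded functional annihilating it gives, in each coordinate, a power series with coefficients $O(\rho^j)$ that vanishes on the infinite set $\Omega_0$. Take $c,\psi,r$ from Lemma 13. For coordinate vectors $e^1,\dots,e^r$, put
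$$\Gamma_s(\omega_1,\dots,\omega_r)=\mathbb E\,D^r\psi_s(c+\xi)\big[(e^1\omega_1^{-k})_k,\dots,(e^r\omega_r^{-k})_k\big].$$
On $\Omega_1^r$, Gaussian integration by parts identifies these numbers with the order-$r$ Hermite coefficients of $\psi_s(c+\xi)$, up to nonzero factors independent of $s$. They therefore converge as $s\to0$ to a function $\Gamma$ on $\Omega_1^r$. Fix $e^1,\dots,e^r$ so that $\Gamma\not\equiv0$.

Fix all frequencies but one, and integrate by parts only in the fixed ones. This writes $\Gamma_s$ as a power series in the remaining frequency, with coefficients bounded by $C\rho^j$ uniformly in $s$. So, in each variable separately, $\Gamma$ either vanishes identically or has finitely many zeros. Start from a tuple where $\Gamma\ne0$ and move one frequency at a time. This shows that the tuples in $\Omega_0^r$ with $\Gamma\ne0$ are dense in $I^r$.

For such a tuple, choose distinct indices $n_i$ of type $(\omega_i,e^i)$. Let the $\zeta_n'$ be independent copies of the $\zeta_n$. In $\psi(c+\xi)$, replace $\zeta_{n_i}$ by
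$$t_i\zeta_{n_i}+\sqrt{1-|t_i|^2}\,\zeta'_{n_i},\qquad t_i\in\mathbb C,\ |t_i|<1,$$
replace every other $\zeta_n$ by $\zeta_n'$, and integrate out the copies. By Mehler's formula, the result is a power series in $t,\bar t$. Its coefficient of $t_1\cdots t_r$ is
$$\sum_{\omega_1',\dots,\omega_r'}\Gamma(\omega_1',\dots,\omega_r')\prod_ia_{n_i,\omega_i'}Z_{n_i,\omega_i'}.$$
This process is available by Lemma 14. Its spectral measure is carried by the product set $[\omega_1]\cdots[\omega_r]$. Since the monomials are orthogonal, it has an atom at $\omega_1\cdots\omega_r$.

*Step 3: isolating one frequency.* We claim that for an open dense set of tuples,
$$([\omega_1]\cdots[\omega_r])\cap[\omega_1\cdots\omega_r]=\{\omega_1\cdots\omega_r\}.\tag{5}$$
Write $\Theta(t)=H(e^{it})$. Every interval contains a subinterval on which the real solutions of $\Theta(\tau)=\Theta(t)$ are given, modulo $2\pi$, by finitely many real-analytic branches $\tau(t)$. To obtain them, avoid the finitely many critical values and invert $\Theta$ locally. An inverse branch that is not real throughout is real only at isolated points, which can also be avoided.

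On a product of such subintervals, fix branches $\tau_1,\dots,\tau_r$. The equation
$$\Theta\Big(\sum_i\tau_i(t_i)\Big)=\Theta\Big(\sum_it_i\Big)$$
holds either on a nowhere dense set or identically. In the second case, differentiating in each variable shows that all $\tau_i'(t_i)$ are equal. Since $r\ge2$, they equal a real constant $\beta$. Thus $\tau_i(t)=\beta t+\vartheta_i$, and $\Theta(\beta t+\vartheta_i)=\Theta(t)$ on $\mathbb R$. Comparing Fourier exponents gives $\beta=1$ and $e^{ij\vartheta_i}=1$ whenever $H_j\ne0$. By the gcd condition, each $\tau_i$ is the identity modulo $2\pi$. This proves the claim.

Restrict the measure from Step 2 to $[\omega_1\cdots\omega_r]$ and use (5). We obtain available tones at a dense set of frequencies in the arc of $r$-fold products of points of $I$. These frequencies belong to $\Omega$. The new arc is at least twice as long as $I$, or is all of $\mathbb T$. Repeating the argument and then taking limits gives every tone.

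Finally, take independent tones $\zeta_\omega$ at the $n$th roots of unity. Every shift of $\sqrt{2/n}\operatorname{Re}\sum_\omega\zeta_\omega$ is a static linear function of these tones. Its covariance at lag $k$ is $1$ if $n$ divides $k$ and $0$ otherwise. Letting $n\to\infty$ proves the last statement. ∎

## Appendix C

We now construct delays and products. Apply Lemma 13 to white noise. For some even $r\ge2$, some constant $c$ and some choice of input and output components, the $r$th derivatives of $\phi_1$ at $c$ form a nonzero real kernel $\kappa(j_1,\dots,j_r)$. Extend it by zero to $\mathbb Z^r$. By (4), its generating function $\hat\kappa$ is holomorphic near the closed unit polydisc. Put
$$T(g_1,\dots,g_r)=\sum_j\kappa(j)\prod_{i=1}^rS^{j_i}g_i.$$

In each space $\mathcal L$ used below, the generators include infinitely many independent white noises. A network uses only finitely many of them, so Lemma 14(iii) shows that $\mathcal L$ is closed under $F_1$. Taking mixed difference quotients at $c$ and using (4), we get
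$$T(g_1,\dots,g_r)\in\mathcal L\quad\text{if the }g_i\in\mathcal L\text{ have finite moments of all orders}.\tag{6}$$

**Lemma 16.** There is a nonzero function $w$ with real coefficients, holomorphic near the closed unit disc, such that $S^jw(S)\tilde u\in\mathcal M$ for all $j\ge0$.

**Proof.** Let $g\in\mathcal M+i\mathcal M$ be bounded. Let $\zeta_2,\dots,\zeta_r$ be independent tones whose frequencies $\omega_2,\dots,\omega_r$ have product $\omega$. For a polynomial $P$, direct computation gives
$$T\big(P(H(S))\,T(g,\zeta_2,\dots,\zeta_r),\ \bar\zeta_2,\dots,\bar\zeta_r\big)=|Z_2\cdots Z_r|^2\,a_\omega(S)P(H(\omega S))g,$$
where
$$a_\omega(z)=\hat\kappa(z,\omega_2,\dots,\omega_r)\,\hat\kappa(\omega z,\bar\omega_2,\dots,\bar\omega_r).$$
By (6) and Lemmas 14 and 15, $a_\omega(S)P(H(\omega S))g\in\mathcal M+i\mathcal M$.

Fix $\omega_3,\dots,\omega_r$ with $\hat\kappa(\cdot,\cdot,\omega_3,\dots,\omega_r)\not\equiv0$. Since $\kappa$ is real, $a_\omega\not\equiv0$ for all but finitely many $\omega$. For a large prime $n$, the product $a=\prod_{\omega^n=1,\,\omega\ne1}a_\omega$ is therefore nonzero. Let $\mathcal B$ be the unital algebra generated by the functions $H(\omega z)$ with $\omega^n=1$. Composing the operators above gives
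$$a(S)b(S)\tilde u\in\mathcal M+i\mathcal M\tag{7}$$
for all $b\in\mathcal B$. It then holds for all $b$ in the uniform closure $\overline{\mathcal B}$ on the closed disc.

The algebra $\mathcal B$ contains each $H^{[j]}(z)=\sum_{i\equiv j\ (\mathrm{mod}\ n)}H_iz^i$. Fix finitely many positive lags with $H_j\ne0$ and gcd one, and let $l$ be one of them. Fix $1<R'<R<1/\rho$. As $n\to\infty$, we can write $H^{[l]}=H_l\,t^l$, where $t=t(z)$ tends to $z$ uniformly on $|z|\le R$.

For large $n$, the function $t$ has a holomorphic inverse on $|t|<R'$, and this disc contains the image of the closed unit disc. Thus $z$ and all elements of $\mathcal B$ are power series in $t$ on $|t|<R'$. Every power series in $t^l$ on that disc belongs to $\overline{\mathcal B}$.

By the gcd condition, products of the $H^{[j]}$ give $f_0,\dots,f_{l-1}\in\mathcal B$ whose orders of vanishing at $0$ are distinct modulo $l$. Write $f_i=\sum_{j=0}^{l-1}A_{ij}(t^l)t^j$. The distinct orders make the $f_i$ linearly independent over power series in $t^l$. Hence $d=\det A(t^l)$ is not identically zero. Cramer's rule gives $d\,t^j\in\overline{\mathcal B}$ for $0\le j<l$, and so $d\,z^j\in\overline{\mathcal B}$ for all $j\ge0$.

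Insert these functions in (7). The real or the imaginary parts of the coefficients of $ad$ give the required $w$. ∎

**Proof of Theorem 7.** We use Wiener's theorem [23]: if a sequence in $\ell^2(\mathbb Z^q)$ has a Fourier transform that is nonzero almost everywhere, then its translates span a dense subspace. By analyticity, this applies to every nonzero exponentially decaying sequence.

Let $\mathcal L$ be generated by all shifts, positive and negative, of $w(S)\tilde u$ and of infinitely many independent white noises. It is invariant under $S^{\pm1}$, and it contains $u$ by Wiener's theorem. By Lemma 14(iii), it is preserved by integrating out finitely many of the noises. Let $\mathcal P$ consist of those elements of $\mathcal L$ that are polynomials in finitely many samples of $u$ and of the noises. We show that $\mathcal P$ is an algebra.

First let $g\in\mathcal P$ be centered, and let $\xi_2,\dots,\xi_r$ be distinct noises on which $g$ does not depend. The covariance sequence of $g$ has finite support, so
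$$\Big\|\sum_ja(j)\,S^{j_1}g\prod_{i\ge2}S^{j_i}\xi_i\Big\|\le C_g\|a\|_{\ell^2}.$$
By (6), the sum lies in $\mathcal L$ when $a$ is a translate of $\kappa$. Wiener's theorem gives $g\,\xi_2\cdots\xi_r\in\mathcal P$.

Next let $g_1,\dots,g_r\in\mathcal P$ be centered. For each pair $i\ne l$ take a new noise $\xi_{il}=\xi_{li}$, and put $\eta_i=\prod_{l\ne i}\xi_{il}$. We have just shown that $g_i\eta_i\in\mathcal P$. Moreover, $\mathbb E\prod_iS^{j_i}\eta_i$ equals $1$ if all the $j_i$ coincide, and equals $0$ otherwise.

Choose $j^*$ with $\kappa(j^*)\ne0$. Apply $T$ to the processes $S^{-j_i^*}(g_i\eta_i)$ and integrate out the new noises. This gives
$$\sum_{t\in\mathbb Z}\kappa(j_1^*+t,\dots,j_r^*+t)\,S^t(g_1\cdots g_r)\in\mathcal L.$$
Subtract the mean and apply Wiener's theorem in one variable. It follows that $g_1\cdots g_r\in\mathcal P$.

Finally, take $g_3=\dots=g_r$ equal to one new noise and integrate it out. Since $r$ is even, this leaves a nonzero multiple of $g_1g_2$. Thus $\mathcal P$ is an algebra. It contains all samples of the bounded process $u$, so $L^2(u)\subset\mathcal L$.

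Any $g\in L^2(u)$ is therefore within $\epsilon$ of the output $g'$ of an acyclic network in finitely many generators. For all large $D$, the process $S^Dg'$ involves only nonnegative shifts of $w(S)\tilde u$, and these lie in $\mathcal M$. By Lemmas 14 and 15, $\mathbb E[S^Dg'\mid u]\in\mathcal M$. This element is within $\epsilon$ of $S^Dg$. ∎

## Appendix D

We first allow periodic biases and then remove them using Theorem 7.

Let $\mathcal N$ be the closure, in the norm $\sup_k\|g(k)\|$, of the outputs of acyclic networks whose inputs are $u$ and deterministic periodic sequences. It is closed under $F$. It is also closed under $F_s$. Indeed, repeating a long block of discretized Gaussian samples shows that $F_s$ is a uniform limit of finite averages of maps $F(\cdot+c)$ with $c$ periodic.

Let $\mathcal R$ be the algebra of lower triangular matrices on $\mathbb Z$ that have finite norm $\sup_k\sum_l|A_{kl}|$ and preserve $\mathcal N$. It is closed in that norm. Write $J(c)$ for the Jacobian of $F_s$ at $c$, from one input component to one output component. We suppress $s$ and the components, which are arbitrary. Difference quotients and (4) give $J(c)\in\mathcal R$ for periodic $c$.

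**Lemma 17.** Suppose $F$ is neither instantaneously affine nor rigid at lag one. There are nonzero real polynomials $P_{\rm o},P_{\rm i}$ such that
$$P_{\rm o}(S)\,S^j\operatorname{diag}(\theta)\,P_{\rm i}(S)\in\mathcal R$$
for all $j\ge0$ and all periodic $\theta$. The roots of $P_{\rm o}$ are reciprocals of output zeros, and those of $P_{\rm i}$ are reciprocals of input zeros.

**Proof.** We will derive identities for $J(c)$ with $c$ finitely supported. Each extends to bounded $c$ by continuity and the bound $|J(c)_{kl}|\le C_0\rho^{k-l}$. Integrating along segments and letting $s\to0$ then gives an identity for $F$. We call this *passing to $F$*.

*Step 1: an algebra of localized matrices.* For lower triangular $K$ with $\|K\|_1=\sum_{k,l}|K_{kl}|<\infty$, put
$$K^\theta=\sum_i\theta(i)S^iKS^{-i}.$$
Then $\|K^\theta\|\le\|\theta\|_\infty\|K\|_1$. Let $\mathcal I$ be the set of such $K$ with $K^\theta\in\mathcal R$ for all periodic $\theta$. It is a $\|\cdot\|_1$-closed subspace. It is invariant under conjugation by $S^{\pm1}$, and under multiplication on either side by the Toeplitz matrices $J(0)$.

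It is also an algebra. If $n$ is a multiple of the period of $\theta$ and $\theta_t=1_{t+n\mathbb Z}$, then
$$\sum_{t=0}^{n-1}\theta(t)K_1^{\theta_t}K_2^{\theta_t}=\Big(\sum_{i\in n\mathbb Z}K_1S^iK_2S^{-i}\Big)^\theta .$$
This tends to $(K_1K_2)^\theta$ as $n\to\infty$, because $\sum_{i\in\mathbb Z}\|K_1S^iK_2S^{-i}\|_1\le\|K_1\|_1\|K_2\|_1$.

Call $K=J(c)-J(0)$, with $c$ finitely supported, an *increment*. Every increment belongs to $\mathcal I$. To see this, shift $c$ so that it is supported in $[0,L]$. Then $K_{kl}=0$ for $k<0$, and $|K_{kl}|\le C\rho^{\max(k,k-l)}$ by (4). Put $c^{(n)}=\sum_iS^{in}c$. Comparing rows $0,\dots,n-1$ gives
$$\|J(c^{(n)})-J(0)-K^{\theta_0}\|=O(\rho^{n/2}).$$
Summing the $n$ shifts with weights $\theta(t)$ puts $K^\theta$ within $O(n\rho^{n/2})$ of $\mathcal R$.

*Step 2: a rank-one element.* If every increment had zero diagonal, passing to $F$ would make it instantaneously affine. Take an increment with nonzero diagonal, and scale it so that the largest diagonal modulus is one. This modulus occurs at finitely many positions. Conjugate one copy to put the first such position at $0$, and another to put the last at $0$. Up to sign, their product $K\in\mathcal I$ satisfies
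$$K_{00}=1,\qquad \sup_{k\ne0}|K_{kk}|<1.$$

Fix $1<\beta<\rho^{-1/2}$ and set $\tilde K_{kl}=\beta^{k-l}K_{kl}$. These entries are still summable. Split $\ell^2(\mathbb Z)$ into two tails, on which the diagonal blocks of $\tilde K$ have norm below one, and finitely many single coordinates. The resulting triangular form shows that $1$ is an algebraically simple eigenvalue and that the rest of the spectrum lies in a smaller disc. Hence $\tilde K^n$ converges in operator norm to a rank-one projection.

Since $\|\tilde KA\tilde K\|_1\le\|\tilde K\|_1^2\sup_{k,l}|A_{kl}|$, the convergence also holds in $\|\cdot\|_1$. Removing the weights gives an element $xy^\top\in\mathcal I$ with $x(0)=y(0)=1$. By triangularity, $x$ is supported on $k\ge0$ and $y$ on $k\le0$. Both decay exponentially.

*Step 3: shifting its factors.* Among exponentially decaying sequences with these respective supports, define
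$$X=\{x':x'y^\top\in\mathcal I\},\qquad Y=\{y':xy'^\top\in\mathcal I\}.$$
For $J=J(c)$ with $c$ finitely supported, $X$ is invariant under $J$ and $Y$ under $J^\top$.

There is $x_1\in X$ with $x_1(0)=0$ and $x_1(1)=1$. Otherwise, with $\alpha=x(1)$, every $Jx$ would satisfy $(Jx)(1)=\alpha(Jx)(0)$, that is,
$$J_{10}+\alpha J_{11}=\alpha J_{00}.$$
Passing to $F$ would give rigidity. Similarly there is $y_1\in Y$ with $y_1(0)=0$ and $y_1(-1)=1$, since otherwise the same identity holds with $\alpha=-y(-1)$.

For $x'\in X$ and $y'\in Y$,
$$(Sx'y^\top S^{-1})(x_1y^\top)=(Sx')y^\top,\qquad (xy_1^\top)(S^{-1}xy'^\top S)=x(S^{-1}y')^\top .$$
Identify $x'$ with $\sum_jx'(j)z^j$ and $y'$ with $\sum_jy'(-j)z^j$. Since $\mathcal I$ is closed, $X$ and $Y$ are then ideals in the ring of real power series with radius of convergence greater than one.

Every nonzero element of that ring is a unit times a polynomial with all roots in the closed disc. So $X$ and $Y$ are generated by such polynomials $P_{\rm o}$ and $P_{\rm i}$. Neither vanishes at $0$, because $x(0)=y(0)=1$. Moreover, $x'y'^\top=(x'y^\top)(xy'^\top)\in\mathcal I$. Taking $x'=z^jP_{\rm o}$ and $y'=P_{\rm i}$, and forming $(x'y'^\top)^\theta$, gives the stated elements of $\mathcal R$.

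*Step 4: the roots.* Let $K$ be an increment, so that each $S^{-i}KS^i$ is one as well. The rows of $K$ vanish before some time.

If $P_{\rm o}(z)=0$, put $\eta(l)=\sum_kz^kK_{kl}$, which is summable. Since $S^{-i}KS^ix\in X$, we have $\sum_l\eta(l)x(l-i)=0$ for every $i$. The Fourier transform of $x$ has finitely many zeros, so $\eta=0$. Thus $\sum_kz^kJ(c)_{kl}=Q_sz^l$, with $Q_s$ independent of $c$ and bounded in $s$. Passing to $F$ along a subsequence on which $Q_s$ converges shows that $1/z$ is an output zero.

If $P_{\rm i}(z)=0$, put $e(l)=z^{-l}$. Since $(S^{-i}KS^i)^\top y\in Y$, we have $\sum_{j\ge0}y(-j)(Ke)(i-j)=0$ for every $i$. The sequence $Ke$ vanishes before some time and $y(0)=1$, so induction gives $Ke=0$. Thus $J(c)e=J(0)e=Q_se$, with $Q_s$ as before. Passing to $F$ shows that $1/z$ is an input zero. ∎

**Proof of Theorem 8.** By hypothesis, all roots of $P_{\rm o}$ and $P_{\rm i}$ lie on $\mathbb T$. For $0<t<1$ put
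$$R_t=P_{\rm o}(S)P_{\rm o}(tS)^{-1},\qquad R_t'=P_{\rm i}(S)P_{\rm i}(tS)^{-1}.$$
Expanding the inverses and using Lemma 17 gives $R_tS^j\operatorname{diag}(\theta)R_t'\in\mathcal R$.

Each factor of $R_t$ or $R_t'$ has the form
$$\frac{1-\omega S}{1-t\omega S}=1-(1-t)\sum_{j\ge1}t^{j-1}\omega^jS^j,\qquad|\omega|=1.$$
The kernel of the correction has $\ell^1$ norm one and tends to zero in $\ell^2$ as $t\uparrow1$. Hence $R_t$ and $R_t'$ tend to the identity on centered processes that depend on a finite moving window of $u$, and on their limits.

The mean sequence of any $g\in\mathcal N$ is a uniform limit of periodic sequences, so it and its shifts and periodic multiples belong to $\mathcal N$. Applying the limit above to the centered part of $g$ shows that $\mathcal N$ is invariant under $S$ and under multiplication by periodic sequences.

Since $F$ is not instantaneously affine, there are a sequence $c$ supported in some $[-L,0]$, a vector $b$ and an output component $F^a$ for which
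$$\chi(t)=F^a(c+tb1_{\{0\}})(0)$$
is not affine. Being Lipschitz, $\chi$ is not a polynomial. For bounded $g\in\mathcal N$, (A1) gives
$$\sum_{t=0}^{n-1}\theta_t\,F^a(S^tc^{(n)}+b\,\theta_tg)=\chi(g)+O(\rho^n),$$
so $\chi(g)\in\mathcal N$. By [14], for a continuous nonpolynomial $\chi$, the functions $\chi(a^\top x+b)$ span a dense subspace of the continuous functions on any cube. Thus $\mathcal N$ contains every continuous function of a finite past window of $u$, and hence every target.

It remains to remove the periodic inputs. Let $c$ be a periodic vector sequence, and let $\xi$ be $c$ with a uniformly random phase. Rokhlin's lemma [24] provides, for the shift of $u$, towers of any height that cover all but an arbitrarily small measure. Setting $\tau=c(i)$ on level $i$, and $\tau=0$ off the tower, exhibits $\xi$ as a limit in law of processes $\tau$ with components in $L^2(u)$.

As $D\to\infty$, the process $S^D\tau$ becomes independent of any fixed window of $u$. By Theorem 7, the distance of its components from $\mathcal M$ tends to zero. Hence $\xi$ is available.

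Given a target $g$, choose an acyclic network with $\sup_k\|\Phi(u,c)(k)-g(k)\|<\epsilon$. By stationarity, the same bound holds for each shift of $c$. So $\mathbb E[\Phi(u,\xi)\mid u]$ is within $\epsilon$ of $g$, and it belongs to $\mathcal M$ by Lemma 14(ii). ∎
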